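# Social-Aware Data Collection with Independent Private Types: Optimal Mechanism and a Sharp Bound on Data Perturbation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data collector releases a noisy sum of correlated data, and the data reporters may add noise of their own to protect the people they care about. Liao, Chen and Huang solved this Stackelberg game under complete information, where the optimal mechanism makes every reporter truthful. They left the Bayesian game open. We solve the collector's problem when the reporters have independent private types and the marginal privacy gain from noise is convex. If several equilibria exist, the collector selects one. For each reporter set, we show that her problem is exactly a convex program. At every optimum, the reporters' odds of adding noise sum to at most $r_a/(r_g-r_a)$, where $r_a<r_g$ are her unit costs of her own noise and of theirs. This bound is sharp and depends on neither the number of reporters nor the type distributions. It fails if independence or convexity is dropped, and it reduces to the known truthfulness theorem when types are known. The induced equilibrium is unique if the privacy loss is exponential or $r_g\ge 3r_a$. We also give sharp bounds on the cost of incomplete information. Finally, for the exponential loss, optimal reporter selection is NP-hard, but reduces to $2^K(T+1)$ convex programs when $K$ of the $T$ individuals have private types.

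## 1 INTRODUCTION

When personal data are correlated, a statistic computed from one group of people reveals information about others. A reporter who cares about those others has a reason to perturb his report. The collector can remove this reason by adding noise herself, which is cheaper for her.

Liao, Chen and Huang [1] made this precise. Under a genericity assumption, at most one reporter adds noise in equilibrium. The collector optimally adds just enough noise to make all reporters truthful, and a greedy algorithm finds her best reporter set. These theorems require every player to know how much each reporter cares about each individual. Such knowledge is rare, and the Bayesian game is posed as future work in [1].

With private types, full truthfulness requires enough noise for the most concerned type that could occur, however unlikely it is. Each reporter also faces a random amount of noise from the others. We therefore ask two questions: *(1) How can the collector find her optimal mechanism? (2) How much truthful reporting does that mechanism retain?*

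We assume independent types and a convex marginal privacy gain. The second assumption covers the exponential loss used in the simulations of [1]. Our contributions are as follows.

- *Equilibrium of the reporting game.* An equilibrium exists. It is the only one whenever the reporters' odds of adding noise sum to at most $1/2$. For the exponential loss we give a threshold form and further uniqueness conditions (Theorem 1).
- *The optimal mechanism.* Our main result, Theorem 2, replaces the equilibrium constraints by convex inequalities without loss. If reporter $j$ adds noise with probability $p_j$ at the optimum, then
$$\sum_j \frac{p_j}{1-p_j}\le \frac{r_a}{r_g-r_a}.$$
The constant is best possible for every number of reporters. Under complete information each $p_j$ is 0 or 1, so the inequality gives the truthfulness theorem of [1].
- *Reporter selection.* We extend the algorithm of [1]. The extension is exact for the exponential loss, and loses at most a factor $1+r_a/r_g$ in the noise cost otherwise (Theorem 3). It is exponential in the number of individuals with private types, which is unavoidable for exact selection under the Exponential Time Hypothesis (Theorem 4).
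- *Impact of incomplete information.* We find the best possible constants that compare the collector's optimal cost with her cost under complete information (Theorem 5).

Section 2 reviews related work and Section 3 gives the model. Sections 4 and 5 treat the two stages. Section 6 studies the role of information and of our assumptions, and Section 7 concludes. The longer proofs are in the Appendix.

## 2 RELATED WORK

The closest work is [1], which has a journal version [2]. Our theorem-by-theorem comparisons refer to [1]. Yang et al. [3] studied socially aware collection of local histograms, and Yu et al. [4] allowed personalized privacy sensitivities. Other games in which individuals choose their noise appear in [5–7]. Akbay et al. [8] studied a Bayesian reporting game with payments and social learning.

Noise in our model is a public good, and the collector's noise crowds out that of the reporters, as in Bergstrom, Blume and Varian [9]. Existence and uniqueness of equilibria in Bayesian contribution games were studied in [10–12]. Parts (a) and (c) of Theorem 1 use standard arguments of this kind, including Rosen's monotonicity argument [13].

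Our convexity assumption is Kimball's prudence [14], and our main tool is the mean-preserving contraction of Rothschild and Stiglitz [15]. Theorem 5 borrows the arguments behind the correlation gap [16] and the prophet inequality [17]. To our knowledge, the exact convex reformulation of the leader's problem and the bound on the followers' odds are new in both literatures.

## 3 SYSTEM MODEL

### 3.1 Problem Setting

The collector ("she") selects a set $\mathcal M$ of $n\ge M_{\min}\ge1$ reporters from a pool $\mathcal T$ of $T$ individuals. Reporter $j$ ("he") adds centered Gaussian noise of variance $q_j\ge0$ to his data $x_j$. The collector adds centered Gaussian noise of variance $g\ge 0$ to the sum of the reports. These variances are $\sigma_j^2$ and $\sigma_g^2$ in [1]. The total noise variance is $Q=g+\sum_{j\in\mathcal M}q_j$.

### 3.2 Privacy Loss

As in [1], the data follow the Gaussian correlation model of a connected weighted graph $W$ with Laplacian $L$. Given $x_i$, the other data have covariance matrix $\Gamma^i$, the inverse of $L$ with row and column $i$ deleted. This matrix has nonnegative entries. The variance of the released sum given $x_i$ is $V_i+Q$, where
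$$V_i=V_i(\mathcal M,W)=\sum_{m,m'\in\mathcal M\setminus\{i\}}\Gamma^i_{mm'}.\tag{1}$$
Proposition 1 of [1] keeps only the terms with $m=m'$. All our results hold for both expressions. In both, $V_i$ is nonnegative and nondecreasing in $\mathcal M$.

Individual $i$ suffers the loss $h(V_i+Q)$. The function $h:[0,\infty)\to(0,\infty)$ is decreasing, strictly convex and continuously differentiable. We call $h(v)=e^{-v}$ the *exponential loss*.

### 3.3 Types and Utility Functions

The type $\theta_j$ of individual $j$ consists of a nonzero vector of social strengths $s_{ji}\ge0$, an accuracy weight $r_j>0$, and a belief $\pi_j$ about $W$. Only he observes it. Types are independent, with commonly known distributions that may be discrete or continuous and need not be identical. Each individual regards $W$ as independent of the others' types. This includes a known $W$, and an unobserved $W$ with a common prior.

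The utilities of a reporter and of the collector are
$$U_j=B_j(\mathcal M)-r_jQ-\sum_{i\in\mathcal T}s_{ji}\,h(V_i+Q),\qquad U_g=B_g(\mathcal M)-r_ag-r_g\sum_{j\in\mathcal M}q_j .\tag{2}$$
Here $0<r_a<r_g$, and $B_g$ is nondecreasing under inclusion. We put
$$\kappa=\frac{r_a}{r_g},\qquad \Lambda=\frac{r_a}{r_g-r_a}.$$

Reporter $j$'s marginal privacy gain, relative to his accuracy weight, is
$$f_j(v)=-\frac1{r_j}\sum_{i\in\mathcal T}s_{ji}\,\mathbb E_{W\sim\pi_j}\,h'\big(V_i(\mathcal M,W)+v\big).\tag{3}$$
For each type, $f_j$ is continuous and strictly decreases to zero on $[0,\infty)$. It is also nonincreasing in $\mathcal M$. Let
$$\beta_j=\min\{v\ge0:f_j(v)\le1\}.$$
This is the parameter of [1], truncated at zero. It depends on $\theta_j$ and $\mathcal M$, and we assume that it has finite mean. For the exponential loss, $f_j(v)=A_je^{-v}$ for some $A_j>0$, and $\beta_j=(\ln A_j)^+$.

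**Assumption 1 (Prudence).** *The function $-h'$ is convex.*

Under this assumption every $f_j$ is convex. It holds for $e^{-v}$ and for $(1+v)^{-\alpha}$ with $\alpha>0$.

### 3.4 Stackelberg Game Formulation

- **Stage I:** the collector, who knows only the type distributions, chooses $\mathcal M$ and $g$.
- **Stage II:** each reporter chooses $q_j(\theta_j)\ge0$ to maximize his expected utility.

Strategies are measurable and integrable, and we identify strategies that agree almost surely. A profile of mutual best responses is a *Bayesian Nash equilibrium* (BNE).

For fixed $\mathcal M$, an *optimal mechanism* is a pair $(g,q)$ that minimizes
$$\operatorname{cost}(g,q)=r_ag+r_g\sum_j\mathbb Eq_j$$
among pairs in which $q$ is a BNE at level $g$. Thus the collector selects the equilibrium. Theorem 2(c) addresses this convention. We write $J(\mathcal M)$, or $J$, for the optimal cost.

## 4 STAGE II: EQUILIBRIUM OF THE DATA REPORTERS

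### 4.1 Best Response Analysis

Let $Y_{-j}=\sum_{k\ne j}q_k$, and let $\mathbb E_{-j}$ denote expectation over the types other than $\theta_j$. The derivative of reporter $j$'s expected utility in his own variance $x$ is $r_j\big(\mathbb E_{-j}f_j(g+x+Y_{-j})-1\big)$. It is strictly decreasing, so his unique best response is
$$BR_j=\min\{x\ge0:\ \mathbb E_{-j}f_j(g+x+Y_{-j})\le1\}.\tag{4}$$
We have
$$(\beta_j-g-\mathbb EY_{-j})^+\le BR_j\le(\beta_j-g)^+.\tag{5}$$
The upper bound always holds. The lower bound follows from Jensen's inequality under Assumption 1.

**Remark 1.** If all types are deterministic, then $BR_j=(\beta_j-g-Y_{-j})^+$. We may then replace $f_j(v)$ by $e^{\beta_j-v}$ without changing any best response. Our results for the exponential loss therefore cover complete information for every $h$, with or without Assumption 1.

For nonnegative random variables, write $X\succeq X'$ if $\mathbb E\varphi(X)\le\mathbb E\varphi(X')$ for every bounded, continuous, nonincreasing, convex $\varphi$ on $[0,\infty)$. This relation is transitive and is implied by stochastic dominance. It is preserved by adding an independent nonnegative variable to both sides. The following fact is standard.

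**Lemma 1.** *Let $X,\tilde X\ge0$ have the same finite mean, and let $\tilde X$ lie between $X$ and a constant $c\ge0$ almost surely. Then $\tilde X\succeq X$. In particular, for $\varepsilon\ge0$,*
$$(X-\varepsilon)^++\mathbb E\min\{X,\varepsilon\}\ \succeq\ X.\tag{6}$$

*Proof.* If $c=0$, then $\tilde X=X$. Otherwise let $\lambda$ be a subgradient of $\varphi$ at $c$. The convex function $\varphi(x)-\lambda x$ is minimized at $c$, so its value at $\tilde X$ is at most its value at $X$. Take expectations. For (6), use $c=\mathbb E\min\{X,\varepsilon\}$. ∎

### 4.2 Equilibrium Analysis

For a profile $q$, define
$$p_j=\Pr(q_j>0),\qquad O(q)=\sum_{j\in\mathcal M}\frac{p_j}{1-p_j},$$
with $O(q)=\infty$ if some $p_j=1$.

**Theorem 1.** *Fix $\mathcal M$ and $g$.*

*(a) A BNE exists.*

*(b) Under Assumption 1, a BNE with $O(q)\le1/2$ is the only BNE.*

*(c) For the exponential loss, every BNE has the form $q_j=(\beta_j-t_j)^+$, where $t_j=g-\sum_{k\ne j}\ln\mathbb Ee^{-q_k}$. A reporter with $p_j=1$ must minimize $\mathbb Ee^{-\beta_j}$ over $\mathcal M$. The BNE is unique if this minimizer is unique, or if some BNE has all $p_j<1$.*

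The proof is in Section 8.1. With deterministic types, part (c) says that only a reporter with the largest $\beta_j$ can add noise, and it gives Theorem 1 of [1].

## 5 STAGE I: OPTIMAL STRATEGY OF THE DATA COLLECTOR

### 5.1 Optimal Mechanism under a Fixed Reporter Set

The equilibrium condition $q_j=BR_j$ is not convex. We relax it to $q_j\ge BR_j$, which says that no reporter wants to add more noise:
$$\begin{aligned}\min_{g\ge0,\ q\ge0}\quad&r_ag+r_g\sum_j\mathbb Eq_j\\ \text{subject to}\quad&\mathbb E_{-j}f_j\big(g+q_j(\theta_j)+Y_{-j}\big)\le1\quad\text{for all } j \text{ and almost all }\theta_j.\end{aligned}\tag{7}$$
Under Assumption 1 this is a convex program. With finitely many types, it has one variable per type of each reporter, plus $g$.

The relaxation lets the collector make one reporter add unwanted noise in order to satisfy the others. Our main theorem shows that she never does so.

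**Theorem 2.** *Suppose Assumption 1 holds, and fix $\mathcal M$.*

*(a) Problem (7) has a solution. Its solutions are exactly the optimal mechanisms.*

*(b) Every optimal mechanism $(g,q)$ satisfies*
$$\sum_{j\in\mathcal M}\frac{p_j}{1-p_j}\le\Lambda=\frac{r_a}{r_g-r_a}.\tag{8}$$
*Hence the expected number of reporters who add noise is at most $n\Lambda/(n+\Lambda)<\Lambda$. All reporters are truthful with probability at least $(1+\Lambda/n)^{-n}>e^{-\Lambda}$.*

*(c) Let $(g,q)$ be optimal and $\mu=\sum_j\mathbb Eq_j$. If the loss is exponential or $r_g\ge3r_a$, then $q$ is the only BNE at level $g$. In all cases, every BNE at level $g+\mu$ satisfies (8) and costs at most $(1+\kappa)J$.*

*Proof.* We proceed in four steps.

*Step 1: Problem (7) has a solution.* The pair $g=0$, $q_j=\beta_j$ is feasible and has finite cost. Along a minimizing sequence, $g$ and all $\mathbb Eq_j$ are bounded.

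Komlós's theorem [18] states that every $L^1$-bounded sequence has a subsequence such that the Cesàro means of all its further subsequences converge almost surely to one integrable limit. Apply it to each $j$ in turn, after passing to a subsequence on which $g$ converges. The Cesàro means are feasible by convexity, and their costs tend to the infimum. Since $f_j$ is continuous and nonnegative, Fatou's lemma shows that the limit is feasible. It also shows that the limit costs at most the infimum.

*Step 2: every solution is a BNE.* Let $(g,q)$ be a solution, and suppose that $q_k>BR_k$ with positive probability. Choose $\eta_0>0$ such that the event $A=\{q_k\ge BR_k+2\eta_0\}$ has positive probability. Define
$$\delta=\eta_0\Pr(A),\qquad \eta=\frac{\mathbb E(\delta-q_k)^+}{\Pr(A)}\le\eta_0,\qquad \tilde q_k=\max\{q_k,\delta\}-\eta\mathbf 1_A .$$
Then $\mathbb E\tilde q_k=\mathbb Eq_k$. On $A$ we have $\tilde q_k=q_k-\eta\ge BR_k+\eta_0\ge\delta$. Off $A$ we have $\tilde q_k=\max\{q_k,\delta\}$. Therefore $\tilde q_k\ge\max\{BR_k,\delta\}$ almost surely, and $\tilde q_k$ lies between $q_k$ and $\delta$.

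Replace $q_k$ by $\tilde q_k$. Reporter $k$'s constraint still holds because $\tilde q_k\ge BR_k$. The other constraints still hold because $\tilde q_k\succeq q_k$ by Lemma 1, and the types are independent. The cost is unchanged.

Now lower $\tilde q_k$ by $\delta$ and raise $g$ by $\delta$. The total noise is unchanged, so the pair remains feasible. Its cost falls by $(r_g-r_a)\delta>0$, a contradiction.

Thus every solution is a BNE. Since every BNE is feasible for (7), part (a) follows.

*Step 3: the odds bound.* Let $(g,q)$ be a solution, and fix $\eta>0$. By continuity, for each $j$ there is $\varepsilon_j>0$ with $\mathbb E(\varepsilon_j-q_j)^+=\eta$. Put
$$e_j=\varepsilon_j-\eta=\mathbb E\min\{q_j,\varepsilon_j\},\qquad q_j'=(q_j-\varepsilon_j)^+,\qquad g'=g+\eta+\sum_ke_k .$$
For every $j$, the new total noise can be written as
$$g'+\sum_kq_k'=g+(q_j'+\varepsilon_j)+\sum_{k\ne j}(q_k'+e_k).$$
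Here $q_j'+\varepsilon_j\ge q_j$, and $q_k'+e_k\succeq q_k$ by (6). By independence, $(g',q')$ is feasible.

The cost changes by $r_a\eta-(r_g-r_a)\sum_ke_k$, and this cannot be negative. Hence $\sum_ke_k\le\Lambda\eta$. In particular, $\varepsilon_j\le(1+\Lambda)\eta$.

We also have $e_j\ge\varepsilon_j\Pr(q_j\ge\varepsilon_j)$ and $0<\eta\le\varepsilon_j\Pr(q_j<\varepsilon_j)$. It follows that
$$\sum_j\frac{\Pr(q_j\ge\varepsilon_j)}{\Pr(q_j<\varepsilon_j)}\le\sum_j\frac{e_j}{\eta}\le\Lambda .$$
Letting $\eta\to0$ proves (8).

Write $o_j=p_j/(1-p_j)$. The expected number of reporters who add noise is $\sum_jo_j/(1+o_j)$, and the probability that none does is $\prod_j(1+o_j)^{-1}$. The remaining bounds in (b) follow from the concavity of $o/(1+o)$ and of $\ln(1+o)$.

*Step 4: uniqueness and robustness.* By (8), all $p_j<1$, so Theorem 1(c) gives uniqueness for the exponential loss. If $r_g\ge3r_a$, then $\Lambda\le1/2$ and Theorem 1(b) applies.

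At level $g+\mu$, the bounds (5) show that every best response of reporter $j$ is at most $(\beta_j-g-\mu)^+\le q_j$. So every BNE at this level satisfies (8). Its cost is at most $J+r_a\mu\le(1+\kappa)J$. ∎

With deterministic types, (8) forces $q=0$, and then $g=\max_j\beta_j$. By Remark 1, this is Theorem 2 of [1]. The next result determines when full truthfulness remains optimal.

**Proposition 1.** *Suppose Assumption 1 holds, $h$ is twice differentiable, and each reporter has finitely many types. Let $\hat\beta>0$ be the largest value that any $\beta_j$ takes with positive probability, and put $\tau_j=\Pr(\beta_j=\hat\beta)$. An optimal mechanism with $q=0$ exists if and only if*
$$\sum_j\frac{\tau_j}{1-\tau_j}\ge\Lambda .$$

The proof is in Section 8.2.

**Corollary 1.** *For every $n$ and every twice differentiable $h$ satisfying Assumption 1, the constants $\Lambda$, $n\Lambda/(n+\Lambda)$ and $(1+\Lambda/n)^{-n}$ in Theorem 2(b) are best possible.*

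*Proof.* Give all reporters the same two types. One has $\beta_j=\hat\beta>0$ and probability $p$, and the other has $\beta_j=0$. Suppose $np/(1-p)<\Lambda$. Averaging a solution of (7) over permutations of the reporters gives a symmetric solution. It is a BNE, so the second type adds no noise. By Proposition 1, the first type does. Hence $p_j=p$ for all $j$. Now let $np/(1-p)$ increase to $\Lambda$. ∎

### 5.2 Optimal Data Reporter Selection

The collector maximizes $B_g(\mathcal M)-J(\mathcal M)$ over sets with $|\mathcal M|\ge M_{\min}$. Call an individual *known* if his type is deterministic. Let $\mathcal K$ be the set of the other individuals, and let $K=|\mathcal K|$. We apply the removal rule of [1] to the known individuals only.

**Algorithm 1: Reporter selection with private types**

1. For each $\mathcal U\subseteq\mathcal K$, start from $\mathcal M=\mathcal U\cup(\mathcal T\setminus\mathcal K)$.
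2. Repeatedly remove a known member with the largest current $\beta_j(\mathcal M)$, until none remains. Record every set visited, including the first, that has at least $M_{\min}$ members.
3. Solve (7) for each recorded set. Return a recorded set that maximizes $B_g-J$.

**Theorem 3.** *Suppose Assumption 1 holds. Algorithm 1 solves at most $2^K(T+1)$ instances of (7). Its output is optimal if the loss is exponential or $K=0$. In all cases, its output has utility at least $B_g(\mathcal M)-(1+\kappa)J(\mathcal M)$ for every $\mathcal M$ with $|\mathcal M|\ge M_{\min}$.*

The case $K=0$ recovers Theorem 3 of [1]. The factor $2^K$ reflects a real difficulty.

**Theorem 4.** *Fix rational $0<r_a<r_g$. Finding an optimal reporter set is NP-hard, even for the exponential loss, a known $W$, and two types per individual. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(K)}$ times a polynomial in the input size.*

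The proofs are in Sections 8.3 and 8.4.

## 6 IMPACT OF INCOMPLETE INFORMATION

### 6.1 The Collector's Cost

Fix $\mathcal M$. If all types were revealed to all players before the collector chose $g$, her expected cost would be $J_0=r_a\mathbb E\max_j\beta_j$.

**Theorem 5.** *Under Assumption 1,*
$$\min\Big\{1,\frac1{2\kappa}\Big\}\,J_0\ \le\ J\ \le\ \frac{J_0}{1-(1-\kappa/n)^n}\ \le\ \frac{J_0}{1-e^{-\kappa}} .$$
*For every $\kappa$ and $n\ge2$, the constants in the first two inequalities are best possible, even for the exponential loss.*

The proof is in Section 8.5. For the value $\kappa=0.9$ used in [1], $J$ lies between $0.55J_0$ and $1.69J_0$ on every network. Incomplete information can therefore help the collector, but only if $\kappa>1/2$.

### 6.2 The Role of the Assumptions

Without independence or without prudence, the expected number of reporters who add noise at the optimum can grow linearly in $n$.

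**Example 1 (correlated types).** Take the exponential loss. With probability $2\kappa/3$, a state occurs that all reporters observe. In that state the $\beta_j$ are independent and uniform on $\{0,\ln2\}$. Otherwise they are all zero.

Let $g\le\ln2$; larger levels only cost more. By Theorem 1(c), applied within the state, the high types add a common variance $x\in[0,\ln 2]$ with
$$g+x+(n-1)c(x)=\ln2,\qquad c(x)=-\ln\tfrac{1+e^{-x}}2 .$$
The cost is $r_a\big(\ln2-x-(n-1)c(x)+nx/3\big)$. It strictly decreases in $x$, because $c'\ge1/3$. So $g=0$ is optimal, and on average $\kappa n/3$ reporters add noise.

**Example 2 (no prudence).** Fix $n$ and $p<\kappa$. Choose $b>0$ with $p\,(b+n\ln(1/p))<\kappa b$. Independently, each reporter has $\beta_j=0$ with probability $1-p$. Otherwise his marginal gain is a common function $f$ with
$$f(v)=1+e^{-nb}(e^b-e^v)\quad\text{on }[0,nb].$$
This occurs for a suitable $h$, depending on $n$, when $W$ is known and all reporters care about the same single individual.

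For $g<b$ there is a BNE in which the high types add the variance $x>0$ that solves
$$g+x+(n-1)\ln(1-p+pe^x)=b.$$
It is unique by the argument for Theorem 1(c), with $f(Q)$ in place of $e^{-Q}$, since low types never add noise. At $g=0$ we have $nx\le b+n\ln(1/p)$, so the cost $r_gnpx$ is less than $r_ab$. Hence the optimum has $g<b$, and on average $pn$ reporters add noise.

## 7 CONCLUSION

For independent private types and a prudent privacy loss, the collector's optimal mechanism solves a convex program. The truthfulness theorem of [1] is the deterministic case of the sharp inequality (8), and reporter selection becomes NP-hard.

Two questions remain. We have not treated reporters whose private signals about $W$ are informative to one another. For non-exponential losses with $r_g<3r_a$, we have not determined the exact optimum when the worst equilibrium is played. Theorem 2(c) gives it only within a factor $1+\kappa$.

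## 8 APPENDIX

### 8.1 Proof of Theorem 1

**(a)** Let $\mathcal L_j$ be the set of laws on $[0,\infty)$ that are stochastically dominated by the law of $\beta_j$. It is convex and weakly compact. Map each profile of laws to the profile of laws of the best responses (4). By (5), this maps $\prod_j\mathcal L_j$ into itself.

For each type, the expectation in (4) is weakly continuous in the laws, and is continuous and strictly decreasing in $x$. So weak convergence of the laws implies pointwise convergence of the best responses, and the map is continuous. The Schauder–Tychonoff theorem gives a fixed point. The best responses to it form a BNE.

**(b)** Let $q,q'$ be BNEs with $O(q)\le1/2$. The probabilities $p_k$ refer to $q$. By (4), for any constant $c\ge0$,
$$Y'_{-j}+c\succeq Y_{-j}\quad\Longrightarrow\quad q'_j\le q_j+c.\tag{9}$$
The same holds with $q$ and $q'$ exchanged. Define
$$a=\max_k\operatorname{ess\,sup}\,(q_k-q_k')^+,\qquad b=\max_k\operatorname{ess\,sup}\,(q_k'-q_k)^+ .$$
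Both are finite by (5). Also define
$$N=\sum_kp_k,\qquad \ell=-\sum_k\ln(1-p_k),\qquad \xi_k=q_k'\mathbf 1\{q_k=0\},\qquad U=\sum_k\mathbb E\xi_k .$$
Both $N$ and $\ell$ are at most $O(q)\le1/2$.

*First, $b\le Na$.* Let $Z_k=(q_k-a)^+$. By (6),
$$q_k'+p_ka\ \ge\ Z_k+\mathbb E\min\{q_k,a\}\ \succeq\ q_k.$$
Hence $Y'_{-j}+Na\succeq Y_{-j}$, and (9) applies. If $a=0$ we are done, so assume $a>0$.

*Second, $a\le U+Nb$.* Let $X_k$ equal $\xi_k$ on $\{q_k=0\}$ and $q_k+b$ elsewhere. Then $X_k\ge q_k'$. The constant $c_k=\mathbb E\xi_k+p_kb$ is at most $b$. So $q_k+c_k$ lies between $X_k$ and $c_k$, and it has the same mean as $X_k$. Lemma 1 gives $q_k+c_k\succeq q_k'$. Sum over $k\ne j$ and apply (9) with the roles exchanged.

*Third, $U\le a\ell$.* For a test function $\varphi$, put $u=\varphi(0)-\varphi$. This function is nondecreasing and concave with $u(0)=0$, and hence subadditive.

We have $q_k'\ge Z_k+\xi_k$, $Z_k\xi_k=0$, and $\xi_k\le b\le a$. Let $\Pi_k$ be independent Poisson variables with means $\mathbb E\xi_k/a$, independent of the types. Then
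$$\mathbb Eu(q_k')\ge\mathbb Eu(Z_k)+\mathbb Eu(\xi_k)\ge\mathbb Eu(Z_k)+u(a)\frac{\mathbb E\xi_k}{a}\ge\mathbb Eu(Z_k+a\Pi_k).$$
Thus $q_k'\succeq Z_k+a\Pi_k$.

Put $c=(a\ell-U+b)^+$. By Jensen's inequality, $c\succeq a\Pi_0$ for a further independent Poisson variable $\Pi_0$ with mean $c/a$. Consequently,
$$Y'_{-j}+c\ \succeq\ \sum_{k\ne j}Z_k+a\Pi ,$$
where $\Pi$ is an independent Poisson variable with mean $(c+U-\mathbb E\xi_j)/a\ge\ell$.

A Poisson variable with mean $-\ln(1-p_k)$ is positive with probability $p_k$. So $\Pi$ stochastically dominates $\sum_{k\ne j}I_k$, where the $I_k$ are Bernoulli$(p_k)$ variables, independent of each other and of the types.

Next, $D(z)=u(z+a)-u(z)$ is nonincreasing, so $D(Z_k)$ takes its largest value on $\{q_k=0\}$. Therefore
$$\mathbb Eu(q_k)\le\mathbb Eu(Z_k)+\mathbb E\big[D(Z_k)\mathbf 1\{q_k>0\}\big]\le\mathbb Eu(Z_k)+p_k\mathbb ED(Z_k)=\mathbb Eu(Z_k+aI_k).$$
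Combining these comparisons gives $Y'_{-j}+c\succeq Y_{-j}$ for all $j$. By (9), $b\le c$. If $b>0$, this means $U\le a\ell$. If $b=0$, then $U=0$.

The three bounds give $a\le(\ell+N^2)a\le3a/4$, a contradiction.

**(c)** The threshold form follows from (4) and independence. At a BNE,
$$\mathbb E_{-j}e^{-Q}\le e^{-\beta_j},\quad\text{with equality where }q_j>0.\tag{10}$$
Thus $\mathbb Ee^{-Q}\le\mathbb Ee^{-\beta_j}$ for all $j$, with equality if $p_j=1$. This proves the claim about minimizers.

Let $q,q'$ be BNEs and put $d_j=q_j'-q_j$. By (10), $d_j\,\mathbb E_{-j}(e^{-Q'}-e^{-Q})\ge0$. Taking expectations and summing over $j$ gives
$$\mathbb E\big[(Q'-Q)(e^{-Q'}-e^{-Q})\big]\ge0.$$
Hence $Q'=Q$ almost surely, that is, $\sum_jd_j=0$. Conditioning on $\theta_j$ shows that each $d_j$ is constant.

If $q\ne q'$, then $d_j>0>d_k$ for some $j\ne k$. Reporter $j$ then always adds noise under $q'$, and reporter $k$ always adds noise under $q$. Either condition in the theorem rules this out. ∎

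### 8.2 Proof of Proposition 1

The cheapest feasible pair with $q=0$ is $(\hat\beta,0)$, with cost $r_a\hat\beta$. Put $o_j=\tau_j/(1-\tau_j)$ and $S=\sum_jo_j$.

Suppose $S\ge\Lambda$. For a feasible pair, let $\mu_j=\mathbb Eq_j$, $\mu=\sum_j\mu_j$ and $D=\hat\beta-g-\mu$. Then
$$\operatorname{cost}(g,q)-r_a\hat\beta=(r_g-r_a)(\mu-\Lambda D).$$
This is nonnegative if $D\le0$. If $D>0$, then (5) gives $\mu_j\ge\tau_j(D+\mu_j)$. Hence $\tau_j<1$ and $\mu\ge SD\ge\Lambda D$, so it is again nonnegative.

Suppose $S<\Lambda$. Then we can choose $\gamma$ with $S/\kappa<\gamma<1+S$. For small $\varepsilon>0$, set
$$g=\hat\beta-\varepsilon\gamma,\qquad q_j=\frac{\varepsilon}{1-\tau_j}\mathbf 1\{\beta_j=\hat\beta\}.$$
A type with $\beta_j<\hat\beta$ has a strictly slack constraint at $\varepsilon=0$.

Consider a type with $\beta_j=\hat\beta$. The slopes of $h'$ are bounded away from the origin by Assumption 1, so $f_j$ is differentiable at $\hat\beta$ by dominated convergence. Also $f_j'(\hat\beta)<0$, since $f_j$ is convex and strictly decreasing. The left side of his constraint equals 1 at $\varepsilon=0$, where its derivative is $f_j'(\hat\beta)(1+S-\gamma)<0$.

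So the pair is feasible for small $\varepsilon$. Its cost is $r_a\hat\beta-\varepsilon r_g(\kappa\gamma-S)<r_a\hat\beta$. Theorem 2(a) completes the proof. ∎

### 8.3 Proof of Theorem 3

The number of recorded sets is clear. Fix $\mathcal M$ with $|\mathcal M|\ge M_{\min}$. In the run with $\mathcal U=\mathcal M\cap\mathcal K$, let $\mathcal M'$ be the last visited set that contains $\mathcal M$. It is recorded, and $B_g(\mathcal M')\ge B_g(\mathcal M)$.

If $\mathcal M'=\mathcal M$, there is nothing to prove. Otherwise the next individual $j$ to be removed belongs to $\mathcal M$. Every $i\in\mathcal M'\setminus\mathcal M$ is known and satisfies
$$\beta_i(\mathcal M')\le\beta_j(\mathcal M')\le\beta_j(\mathcal M).\tag{11}$$

Take an optimal mechanism $(g,q)$ for $\mathcal M$, and extend $q$ by zero to $\mathcal M'$. The constraints of the members of $\mathcal M$ remain satisfied, because their marginal gains do not increase. Since $j$ is known, (8) gives $q_j=0$. It remains to check the new members.

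- For the exponential loss, (10) and (11) give $\mathbb Ee^{-Q}\le e^{-\beta_j(\mathcal M)}\le e^{-\beta_i(\mathcal M')}$. The pair is feasible for $\mathcal M'$.
- If $K=0$, then $Q=g\ge\beta_j(\mathcal M)\ge\beta_i(\mathcal M')$. The pair is again feasible.
- In general, (5) gives $g+\mu\ge\beta_j(\mathcal M)$, where $\mu=\sum_k\mathbb Eq_k$. So $(g+\mu,q)$ is feasible for $\mathcal M'$.

By Theorem 2(a), $J(\mathcal M')\le J(\mathcal M)$ in the first two cases. In the third, $J(\mathcal M')\le(1+\kappa)J(\mathcal M)$. ∎

### 8.4 Proof of Theorem 4

We reduce from Clique. Under the Exponential Time Hypothesis, Clique on $T$ vertices has no $2^{o(T)}$-time algorithm [19]. Let $H$ be the adjacency matrix of the graph, and let $k$ be the target size, with $2\le k\le T$.

*The correlation network.* Put $P=I-\mathbf 1\mathbf 1^{\top}/T$, $\varepsilon=1/(4T^2)$ and $F=\varepsilon PHP$. Define
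$$L=4T^3\Big(P+\sum_{m\ge1}F^m\Big)=4T^3\Big((I-F)^{-1}-\frac{\mathbf 1\mathbf 1^\top}{T}\Big).$$
Since $\|F\|\le1/(4T)$, the series has norm less than $1/T$. So $L$ is symmetric, has negative off-diagonal entries, and satisfies $L\mathbf 1=0$. It is therefore the Laplacian of a complete weighted graph, with rational weights computable in polynomial time.

Its pseudoinverse is $L^+=(P-F)/(4T^3)$. We use the standard effective-resistance identities, with $\mathbf e_i$ the unit vectors:
$$R_{mi}:=(\mathbf e_m-\mathbf e_i)^\top L^+(\mathbf e_m-\mathbf e_i)=\frac{1+\varepsilon H_{mi}}{2T^3}\quad(m\ne i),\qquad \Gamma^i_{mm'}=\frac{R_{mi}+R_{m'i}-R_{mm'}}2,$$
where $R_{ii}=0$.

Let $\rho=\sum_{m,m'\in\mathcal M}R_{mm'}$ and $D(\mathcal M)=\sum_{i\in\mathcal M}V_i$. Then $D=|\mathcal M|\rho/2$ under (1), and $D=\rho$ under the expression in [1]. In both cases $0\le D\le1/2$. Among sets of size $k$, each additional edge of $H$ increases $D$ by at least $1/(4T^5)$.

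*The types.* Set $B_g=0$, $M_{\min}=k$, $r_j=1$, and $s_{ji}=0$ for $i\ne j$. Let $s_{jj}=27$ with probability $p=\kappa/(32T^7)$, and $s_{jj}=1$ otherwise. With $b=\ln27$, the high type of $j\in\mathcal M$ has $\beta_j=b-V_j\in[2,4]$, and the low type has $\beta_j=0$. Therefore
$$m:=\sum_{j\in\mathcal M}\mathbb E\beta_j=p\big(b|\mathcal M|-D(\mathcal M)\big)\le4Tp .$$

*The cost.* The feasible pair $(0,\beta)$ gives $J/r_g\le m$. At an optimum, let $\mu=\sum_j\mathbb Eq_j$, so that $\mu\le m$. By (5), $\mu\ge m-Tp(g+\mu)$. Since $Tp\le\kappa$,
$$J/r_g=\kappa g+\mu\ge m-Tp\mu\ge m-4T^2p^2 .$$
Thus $J(\mathcal M)/(r_gp)$ lies below $b|\mathcal M|-D(\mathcal M)$ by at most $4T^2p<1/(4T^5)$.

An optimal set must therefore have exactly $k$ members, and the largest number of edges among such sets. It is a clique if and only if a $k$-clique exists. Here $K=T$, so both claims follow. ∎

### 8.5 Proof of Theorem 5

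*Lower bound.* At an optimum, put $\mu=\sum_j\mathbb Eq_j$. By (5), $\max_j\beta_j\le g+\mu+\sum_jq_j$. Hence $\mathbb E\max_j\beta_j\le g+2\mu$. The bound follows from $J\ge\min\{r_a,r_g/2\}(g+2\mu)$.

*Upper bound.* Let $N(v)=\sum_j\Pr(\beta_j>v)$ and $t=\inf\{v\ge0:N(v)\le\kappa\}$. The pair $g=t$, $q_j=(\beta_j-t)^+$ is feasible, so
$$J\le r_g\int_0^\infty\min\{\kappa,N(v)\}\,dv .$$
By independence, the arithmetic–geometric mean inequality, and the concavity of $1-(1-x/n)^n$ on $[0,n]$,
$$\Pr\big(\max_j\beta_j>v\big)\ge1-\Big(1-\frac{N(v)}n\Big)^n\ge\frac{1-(1-\kappa/n)^n}{\kappa}\min\{\kappa,N(v)\}.$$
Integrating over $v$ gives the second inequality of the theorem. The third follows from $(1-\kappa/n)^n\le e^{-\kappa}$.

*Sharpness of the upper bound.* Take the exponential loss. Let each $\beta_j$ equal $b$ with probability $p=\kappa/n$, and 0 otherwise. In any BNE, $\mathbb Ee^{-q_k}\ge1-p$. By Theorem 1(c), a high type adds at least $b-g+(n-1)\ln(1-p)$. Hence
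$$J\ge r_a\big(b+(n-1)\ln(1-p)\big),\qquad J_0=r_ab\big(1-(1-p)^n\big).$$
Let $b\to\infty$.

*Sharpness of the lower bound.* For $\kappa\le1/2$, deterministic types give $J=J_0$. For $\kappa>1/2$, take the exponential loss. Let $\beta_1=b$ with probability $p$, and 0 otherwise. Let $\beta_2=c:=-\ln(1-p+pe^{-b})$ always, and let all other $\beta_j$ vanish.

The pair with $g=0$, $q_1=\beta_1$ and all other $q_j=0$ is feasible. So $J\le r_gpb$, while $J_0=r_a(pb+(1-p)c)$. As $b\to0$ we have $c/b\to p$, and the resulting upper bound on $J/J_0$ tends to $1/(\kappa(2-p))$. Now let $p\to0$. ∎
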